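# Limits of Identifiable Factorization: Classification and Hardness for Dirichlet World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model is easier to interpret when its state is divided into four blocks according to controllability and reward relevance. Liu et al. proposed this factorization and stated that it is block-wise identifiable. We study how far such a guarantee can go in worlds with two actions and Dirichlet transitions, where the learner may use any smooth invertible encoder. We classify all exact factorizations of these worlds: up to invertible maps of the blocks, each consists of the branching proportions of a labelled tree. Three limits follow. First, a world of dimension $d$ can have $d^{(1-o(1))d}$ inequivalent minimal factorizations, although it satisfies the assumptions of Liu et al. and its transition laws have no common symmetry. Second, deciding block-wise identifiability is coNP-complete. Third, unless NP = RP, no polynomial-time learner recovers the blocks to accuracy $R^2\ge 0.9$ in every identifiable world, even from exact parameters. These worst-case results hold with conditionally independent scalar latents.

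## 1 Introduction

An agent benefits from knowing which parts of its environment it can influence and which parts affect its reward. Task Informed Abstractions [2] and Denoised MDPs [3] build these distinctions into a world model. IFactor, due to Liu et al. [1], combines them into four causally related blocks, a design that remains in use [4]. Theorem 1 of [1] states that the data determine each block up to an invertible map.

Other identifiability results give sufficient conditions, such as enough variation across environments [5, 6], non-redundant states [7], or linear Gaussian dynamics [8]. Two questions remain: 1) Can these conditions be improved to a checkable condition that is both necessary and sufficient? 2) When the blocks are identifiable, can they be learned efficiently?

Under standard complexity assumptions, both answers are negative. The main difficulty is that the competing encoder is an arbitrary diffeomorphism. A reduction must exclude every unintended nonlinear factorization, in worlds where the known rank conditions fail. We do this by proving that every smooth way of splitting the Dirichlet family into independent blocks comes from a tree (Theorem 1). Minimal four-block factorizations then correspond exactly to certain pairs of set partitions (Theorem 2).

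This correspondence gives worlds with superexponentially many minimal factorizations, which show that Theorem 1 of [1] fails as stated (Theorem 3). It also lets us encode Boolean circuits, giving hardness of deciding identifiability (Theorem 4) and of approximately learning identifiable blocks (Theorem 5). All proofs are in Appendix A.

## 2 Four-Block Factorizations and Dirichlet Worlds

Let $x_t$ be an observation on a $d$-dimensional manifold, $a_t$ an action, and $\rho(x_t)$ the mean reward. As in [1], blocks carry the labels $ar,\bar ar,a\bar r,\bar a\bar r$, where $a$ means controllable, $r$ means reward-relevant, and a bar negates. We write $s^a=(s^{ar},s^{a\bar r})$ and $s^r=(s^{ar},s^{\bar ar})$, with dimensions $d_a,d_r$ and complements $s^{\bar a},s^{\bar r}$.

**Definition 1 (Factorization).** A *factorization* is a diffeomorphism $x\mapsto s$ onto a product of four smooth manifolds, points allowed, such that $\rho$ is a function of $s^r$ and every transition law has the form

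$$p(s^{ar}_t\mid s^r_{t-1},a_{t-1})\;p(s^{\bar ar}_t\mid s^r_{t-1})\;p(s^{a\bar r}_t\mid s_{t-1},a_{t-1})\;p(s^{\bar a\bar r}_t\mid s_{t-1}).$$

It is *minimal* if no factorization has smaller $d_a$ and none has smaller $d_r$.

**Definition 2 (Identifiability).** Factorizations $s,\hat s$ *agree on* a set $L$ of labels if $(\hat s^k)_{k\in L}$ is an invertible function of $(s^k)_{k\in L}$. They are *equivalent* if they agree on each label. A factorization is *identifiable* if every factorization with the same four block dimensions is equivalent to it.

These notions do not change if $x$ is seen through another diffeomorphism.

**Dirichlet worlds.** Let $\Delta_n$ be the open simplex of positive vectors in $\mathbb R^n$ with sum one, so $d=n-1$. Let $C\ne0$ and $D$ be integer matrices with $n$ columns and zero row sums. The world $\mathcal W(C,D)$ has actions $a\in\{0,1\}$ and

$$r_t=\rho(x_t)+\xi_t,\qquad \rho(x)=-\|C\log x\|^2,\qquad x_{t+1}\sim\mathrm{Dir}(\alpha(x_t,a_t)),$$

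$$\alpha_i(x,a)=\kappa+\cos(i\rho(x))+a\sum_jD_{ji}\cos(j\rho(x)).\tag{1}$$

The $\xi_t$ are independent standard normal variables, and $\kappa=2+\max_i\sum_j|D_{ji}|$ ensures $\alpha_i\ge1$.

Since $\rho$ takes all values in $(-\infty,0]$ and the cosines are linearly independent of each other and of constants, the vectors $\alpha(x,0)$ affinely span $\mathbb R^n$. Likelihood ratios between transition laws therefore determine the next observation. In particular, the only diffeomorphism that preserves every transition law is the identity.

**An example.** Take $C=D=(1,-1,-1,1)$ and view $x$ as a $2\times2$ table of market shares. The reward depends on the odds ratio. One factorization is

$$s^{ar}=\Big(\frac{x_1}{x_1+x_2},\frac{x_3}{x_3+x_4}\Big),\qquad s^{\bar a\bar r}=x_1+x_2.$$

Using columns in place of rows gives another. Both are minimal by Theorem 2 below, and they discard different variables as noise.

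## 3 Identifiability Theory

**Notations.** A *tree* is rooted, has leaf set $[n]=\{1,\dots,n\}$, and has at least two children at each internal node. We identify a node with its set of leaves and write $x_v=\sum_{i\in v}x_i$. The *split* at an internal node $v$ is the vector $(x_c/x_v)_c$, indexed by its children.

The splits map $\Delta_n$ diffeomorphically onto a product of open simplices. Under $\mathrm{Dir}(\alpha)$ they are independent, and the split at $v$ has law $\mathrm{Dir}((\alpha_c)_c)$. This is classical [9, 10].

A *labelled tree* assigns a label to each internal node, and its block $k$ consists of the splits labelled $k$. The *label of a pair* of leaves is that of their lowest common ancestor. Refining a node into binary nodes with the same label only reparametrizes its block. Thus every labelled tree has an equivalent form in which all $d$ scalar coordinates are independent beta variables.

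### 3.1 Classification of All Factorizations

Our first theorem is the converse of the classical fact.

**Theorem 1.** *Let $n\ge2$, and let $s=(s^k)_{k\in K}$ be a diffeomorphism from $\Delta_n$ onto a finite product of smooth manifolds. Suppose its blocks are mutually independent under $\mathrm{Dir}(\alpha)$ for $n+1$ affinely independent values of $\alpha$. Then $s$ is equivalent to the blocks of a labelled tree.*

*Two labelled trees agree on $L\subseteq K$ if and only if the same pairs of leaves have their label in $L$.*

Call $S\subseteq[n]$ *$M$-balanced* if $M\mathbf 1_S=0$. A labelled tree is *admissible* if every child of an uncontrollable node is $D$-balanced and every child of a reward-irrelevant node is $C$-balanced.

**Proposition 1.** *A labelled tree gives a factorization of $\mathcal W(C,D)$ if and only if it is admissible. Every factorization is equivalent to one of these.*

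Let $b(M)$ be the largest number of parts in a partition of $[n]$ into $M$-balanced sets, and call partitions attaining it *$M$-optimal*. Two partitions are *compatible* if any part of one and any part of the other are disjoint or nested.

**Theorem 2.** *In $\mathcal W(C,D)$, the least values of $d_a$ and $d_r$ are $n-b(D)$ and $n-b(C)$. Equivalence classes of minimal factorizations correspond bijectively to compatible pairs $(\pi_a,\pi_r)$, where $\pi_a$ is $D$-optimal and $\pi_r$ is $C$-optimal.*

*In the corresponding tree, a pair of leaves has a controllable label exactly when it lies in one part of $\pi_a$, and a reward-relevant label exactly when it lies in one part of $\pi_r$.*

In the binary form of a minimal factorization, every coordinate of $s^a$ responds to the action and every coordinate of $s^r$ enters the reward. Otherwise, relabelling its node would lower $d_a$ or $d_r$. The labels are therefore correct coordinate by coordinate, and there are no instantaneous effects, even within a block.

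**Remark (generic worlds).** Fix compatible partitions, with $\pi_r$ not all singletons. Let $D$ and $C$ be single rows that sum to zero on the parts of $\pi_a$ and $\pi_r$ respectively. Outside finitely many hyperplanes of such rows, the only balanced sets are unions of parts, so the minimal factorization is identifiable. The score differences induced by the action have rank at most one here, however large $d_a$ is. The rank-$d_a$ condition of [6] is thus far from necessary. Yet it cannot be lowered to $d_a-1$ in general, as the $2\times2$ example shows.

### 3.2 Many Minimal Factorizations

Let $R_t$ be the discounted return. Liu et al. write $(o_t,R_t)=f(s^r_t,s^{\bar r}_t,\eta_t)$, where the observation $o_t$ depends only on $s_t$, and $R_t$ only on $s_t^r$ and a residual $\eta_t$. Let $\mathcal F_i$ be the support of row $i$ of the Jacobian $J_f$, and let hats denote a competing model. Their assumptions are as follows.

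- **A1.** The map $f$ is a diffeomorphism.
- **A2.** The values of row $i$ of $J_f$ span the coordinate subspace on $\mathcal F_i$. Also, for a constant matrix $T$ with the support of $J_{\hat f}^{-1}J_f$, row $i$ of $J_fT$ is supported in $\hat{\mathcal F}_i$.

This is the form of A2 used in their proof. The printed statement imposes the last requirement on the rows $j\in\mathcal F_i$. We verify both readings.

**Theorem 3.** *Let $m,\ell\ge2$ and $\tau=(m\ell-m)!/((\ell-1)!)^m$. There is a Dirichlet world of dimension $d=2m\ell-1$ with the following properties.*

1. *It has exactly $\tau^2$ inequivalent minimal factorizations, all with block dimensions $(m\ell-m,\ m-1,\ m\ell-m,\ m)$.*
2. *Among them, $\tau$ disagree pairwise on each of the four blocks.*
3. *With independent uniform actions and discount $0<\gamma<1$, there are common observation coordinates and representatives of these factorizations such that A1 and A2 hold for every pair.*

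Taking $m=\ell=2$ gives a seven-dimensional counterexample to Theorem 1 of [1]. The gap is in Step 1 of its proof, which infers $\partial s^a/\partial\hat s^{\bar a}=0$ from the dependence of the law of $s^a$ on the action.

Taking $\ell=\lceil\log m\rceil$ gives $\tau^2=d^{(1-o(1))d}$ by Stirling's formula. This exponent is optimal among Dirichlet worlds, because there are only $4^d(2d-1)!!=d^{(1+o(1))d}$ labelled binary trees.

## 4 Complexity of World Model Estimation

One might hope to repair the guarantee by finding the exact condition for identifiability. The next theorem limits that hope, even when the true factorization is supplied.

**Theorem 4.**

*(a) Given $(C,D)$ and an admissible tree, deciding whether its factorization is identifiable is coNP-complete. Hardness holds when the entries lie in $[-3,3]$, the factorization is minimal with four nonempty blocks, and one of the following is promised:*

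- *it is identifiable; or*
- *another minimal factorization with the same block dimensions disagrees with it on all 14 nonempty proper sets of labels.*

*(b) Given $(C,D)$, deciding whether some factorization has $d_r<d$ is NP-complete. The same holds for $d_a<d$.*

Thus, unless NP = coNP, no condition with polynomial-time checkable certificates characterizes identifiability on this family. By (b), it is already hard to tell whether a policy can discard any block at all.

Finally, a promise of identifiability does not make recovery easy. We use the coefficient of determination, as the experiments of [1] do. For a predictor $g$ of a scalar block $z$, put

$$R^2=1-\mathbb E(g(x)-z)^2/\operatorname{Var}(z),\qquad x\sim\mathrm{Dir}((\kappa+1)\mathbf 1).$$

This test distribution is the transition law from the centre of the simplex under action $0$. The predictor may be any Boolean circuit reading leading bits of $x$, such as an encoder followed by a fitted regression.

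**Theorem 5.** *Fix $k\in\{\bar ar,a\bar r,\bar a\bar r\}$. Consider the Dirichlet worlds with entries in $[-3,3]$ that have exactly one minimal factorization up to equivalence, whose block $k$ is a scalar $x_S$ with $1\in S$. Unless NP = RP, no randomized polynomial-time algorithm, given $(C,D)$, outputs a predictor of $x_S$ with $R^2\ge0.9$ with probability at least $2/3$ on every such world.*

## 5 Related Work

**Factorized world models.** The model and the identifiability question come from [1]. Cao et al. [7] recover the reward-relevant state when distinct states have distinct values under some policy. Our examples lie outside that assumption, since the future depends on the state only through $\rho$. Zhang et al. [8] identify linear Gaussian controlled models up to an orthogonal map. Trimponias and Dietterich [11] prove uniqueness of a maximal exogenous part for fixed variables and linear projections, under a different notion of exogeneity.

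**Identifiability and its complexity.** Kong et al. [5] and Li et al. [6] give variability conditions that identify changing blocks. Classical nonlinear counterexamples [12] concern a single distribution and use, among other tools, measure-preserving maps. Our $2\times2$ example is closer to Basu's observation that maximal ancillary statistics need not be unique [13]. Zubia and Jansen [14] study the complexity of identifiability for hidden Markov models, where competitors have finitely many parameters. Here they range over all diffeomorphisms.

**Dirichlet independence and trees.** Geiger and Heckerman [10] characterize the Dirichlet law by the row and column decompositions used in our example. Gyotoku, Sasada and Wesołowski [15] give recent results of this kind. Those works fix the transformations and determine the distributions. Theorem 1 fixes the distributions and determines all transformations, and we know of no earlier statement of it.

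Its proof uses a known decomposition of edge-coloured complete graphs [16, 17], which we reprove in Step 5. The passage from set families with one-point intersections to trees was suggested by the characterization of read-once formulas [18]. The exactly-one encoding of circuits and the duplication of variables in our reductions are standard devices.

## 6 Conclusion

We classified the four-block factorizations of Dirichlet worlds. Minimality, independent scalar noise and absence of symmetry do not imply uniqueness. Uniqueness is coNP-complete to decide, and it does not imply efficient recovery unless NP = RP.

The results concern exact factorizations with invertible observation maps. They are worst-case results: generic worlds in the sense of Section 3.1 are identifiable. They also do not show that finding a good policy is hard. Whether Theorem 1 is stable under approximate independence remains open.

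## References

[1] Y.-R. Liu, B. Huang, Z. Zhu, H. Tian, M. Gong, Y. Yu, K. Zhang. Learning world models with identifiable factorization. arXiv:2306.06561, June 2023.

[2] X. Fu, G. Yang, P. Agrawal, T. Jaakkola. Learning task informed abstractions. ICML, 2021.

[3] T. Wang et al. Denoised MDPs: Learning world models better than the world itself. ICML, 2022.

[4] P. Jha, N. Lukas, K. Zhang, S. Lahlou. CausalDreamer: Learning predictive world models with latent disentanglement. arXiv:2610.12016, 2026.

[5] L. Kong et al. Partial disentanglement for domain adaptation. ICML, 2022.

[6] Z. Li et al. Subspace identification for multi-source domain adaptation. arXiv:2310.04723, 2023.

[7] H. Cao et al. Rethinking state disentanglement in causal reinforcement learning. arXiv:2408.13498, 2024.

[8] X. Zhang et al. On the identifiability of controlled world models. arXiv:2607.22430, 2026.

[9] S. Y. Dennis III. On the hyper-Dirichlet type 1 and hyper-Liouville distributions. *Comm. Statist. Theory Methods* 20, 1991.

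[10] D. Geiger, D. Heckerman. A characterization of the Dirichlet distribution through global and local parameter independence. *Ann. Statist.* 25, 1997.

[11] G. Trimponias, T. G. Dietterich. Reinforcement learning with exogenous states and rewards. arXiv:2303.12957, 2023.

[12] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12, 1999.

[13] D. Basu. Recovery of ancillary information. *Sankhyā A* 26, 1964.

[14] M. Zubia, N. Jansen. On the computational complexity of hidden Markov model identification. arXiv:2610.09104, 2026.

[15] Y. Gyotoku, M. Sasada, J. Wesołowski. Independence properties for tree beta models. arXiv:2609.15199, 2026.

[16] V. Gurvich. Decomposing complete edge-chromatic graphs and hypergraphs. Revisited. *Discrete Appl. Math.* 157, 2009.

[17] S. Böcker, A. Dress. Recovering symbolically dated, rooted trees from symbolic ultrametrics. *Adv. Math.* 138, 1998.

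[18] M. Karchmer, N. Linial, I. Newman, M. Saks, A. Wigderson. Combinatorial characterization of read-once formulae. *Discrete Math.* 114, 1993.

[19] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 1986.

## Appendix A: Theoretical Proofs

### A.1 Proof of Theorem 1

Steps 1–3 attach a polytope with 0/1 vertices to each block. Steps 4 and 5 extract a tree from these polytopes. Step 6 identifies the blocks with its splits, and Step 7 compares two trees.

**Step 1: write each coordinate as a product over blocks.**

Let $\alpha^0,\dots,\alpha^n$ be the given parameters. Under each, $s$ has a smooth positive density that is a product over blocks. Taking ratios shows that $\sum_i(\alpha^j_i-\alpha^0_i)\log x_i$ is a sum of smooth functions of single blocks. The vectors $\alpha^j-\alpha^0$ form a basis, so the same is true of each $\log x_i$. Hence

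$$x_i=\prod_{k\in K}F^k_i(s^k)\tag{2}$$

with smooth positive factors.

The blocks vary freely and $\sup x_i=1$, so $\prod_k\sup F^k_i=1$. Rescale to make every $\sup F_i^k=1$. Any two Dirichlet densities differ by a constant times powers of the $x_i$. By (2), the blocks are therefore independent under *every* Dirichlet law.

**Step 2: compute the mean of $F^k$.**

Fix $k$, and put $F=F^k$ and $G=\prod_{l\ne k}F^l$, with products taken entrywise. Let $\mathcal A,\mathcal B\subseteq\mathbb R^n$ be the affine hulls of their images. Since $s\mapsto x=FG$ is an immersion, so are $F$ and $G$. Thus

$$\dim\mathcal A\ge\dim s^k,\qquad \dim\mathcal B\ge n-1-\dim s^k.$$

The identity $\langle F,G\rangle=1$ extends to $\mathcal A\times\mathcal B$. The linear span of $\mathcal B$ therefore has dimension $\dim\mathcal B+1$ and is orthogonal to the direction space of $\mathcal A$. This gives $\dim\mathcal A+\dim\mathcal B\le n-1$, so both bounds are equalities. In particular, the image of $F$ is open in $\mathcal A_+=\mathcal A\cap(0,\infty)^n$.

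The image is also closed in $\mathcal A_+$. Suppose $F(u_j)\to f\in\mathcal A_+$, and fix a value $v$ of the other blocks. Then $F(u_j)G(v)$ converges in $\Delta_n$, so $u_j$ converges and $f$ is in the image. Since $\mathcal A_+$ is connected, it equals the image.

The mean $\mathbb E_\alpha F^k$ lies in $\mathcal A_+$, so it equals $F^k(u^k)$ for some $u^k$. By independence, $\prod_kF^k(u^k)=\mathbb E_\alpha x=\alpha/|\alpha|$, where $|\alpha|=\sum_i\alpha_i$. Hence $u=s(\alpha/|\alpha|)$, and

$$\mathbb E_\alpha F^k=F^k\big(s^k(\alpha/|\alpha|)\big).\tag{3}$$

**Step 3: obtain 0/1 vectors.**

Let $\mathcal P_k\subseteq[0,1]^n$ be the closure of the image of $F^k$. Fix $z\in\Delta_n$, take $\alpha=\varepsilon z$, and let $\varepsilon\to0$. Then

$$\prod_k\frac{\mathbb E(F^k_i)^2}{\mathbb EF^k_i}=\frac{\mathbb Ex_i^2}{\mathbb Ex_i}=\frac{\varepsilon z_i+1}{\varepsilon+1}\longrightarrow1.$$

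Each factor is at most one, so $\mathbb E[F^k_i(1-F^k_i)]\to0$. Any subsequential weak limit of the law of $F^k$ is therefore supported on $\mathcal V_k=\mathcal P_k\cap\{0,1\}^n$. By (3), its mean is $F^k(s^k(z))$. Thus every value of $F^k$ is a convex combination of vectors in $\mathcal V_k$.

**Step 4: colour the pairs and exclude two patterns.**

Give $\{i,j\}$ colour $k$ if no vector in $\mathcal V_k$ equals one at both indices. By Step 3,

$$\sum_{i\in Q}F^k_i\le1\quad\text{whenever all pairs in }Q\text{ have colour }k.\tag{4}$$

Every pair has a colour. Otherwise we could choose $f^k\in\mathcal V_k$ with $\sum_i\prod_kf_i^k\ge2$, whereas this sum is one by (2) and continuity.

No pair has two colours, since (4) would give $x_ix_j\le1/16$, whereas $\sup x_ix_j=1/4$. Similarly, *no triangle has three different colours*, since that would give $x_ix_jx_h\le1/64$, whereas the supremum is $1/27$.

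Next, *no colour contains an induced path on four vertices*. Suppose $12,23,34$ have colour $k$ and $13,14,24$ do not. With $F,G$ as in Step 2, (4) gives

$$F_1\le1-F_2,\quad F_4\le1-F_3,\quad G_2\le1-G_4,\quad G_3\le1-G_1,\tag{5}$$

as well as $U:=F_2+F_3\le1$ and $V:=G_1+G_4\le1$. Substituting (5),

$$\sum_{i=1}^4F_iG_i\le1-(1-U)(1-V).\tag{6}$$

Take $\alpha=(1,1,1,1,\varepsilon,\dots,\varepsilon)$ and pass to a subsequential weak limit of $(F,G)$ as $\varepsilon\to0$. The limit vectors are independent and satisfy the same inequalities, and $(x_i)_{i\le4}=(F_iG_i)_{i\le4}$ is uniform on $\Delta_4$.

The left side of (6) is now one, and its factors are positive. Hence almost surely (5) holds with equality and $(1-U)(1-V)=0$. By independence, either $U=1$ almost surely or $V=1$ almost surely. In these two cases respectively,

$$\frac{x_1x_4}{x_2x_3}=\frac{G_1G_4}{(1-G_1)(1-G_4)}\le1,\qquad\text{or}\qquad\frac{x_1x_4}{x_2x_3}=\frac{(1-F_2)(1-F_3)}{F_2F_3}\ge1.$$

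Neither inequality holds almost surely under the uniform law, a contradiction.

**Step 5: build the tree.**

We claim that each $W\subseteq[n]$ with $|W|\ge2$ has a colour $k$ such that the graph of pairs in $W$ not coloured $k$ is disconnected. This is clear for $|W|=2$. For larger $W$, remove a vertex $v$, and take such a colour $k$ for the remainder, with components $W_1,\dots,W_p$, $p\ge2$.

If all pairs between $v$ and some component have colour $k$, then $k$ works for $W$. Otherwise, every component has a vertex joined to $v$ in another colour. Pairs across components have colour $k$, and no triangle has three colours. So all pairs at $v$ not coloured $k$ share one colour $l$.

If every pair at $v$ has colour $l$, then $l$ works. If not, connectivity gives vertices $y,z$ in one component such that $vy$ has colour $k$, $vz$ has colour $l$, and $yz$ does not have colour $k$. Choose $w$ in another component with $vw$ of colour $l$. Then $v,y,w,z$ is an induced path of colour $k$, contrary to Step 4.

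Splitting recursively into components gives a labelled tree in which the label of every pair is its colour.

**Step 6: identify the blocks.**

Take any labelled tree with this property. Set $H^k_i=F^k_i$ at the leaves. At an internal node $v$, set $H_v^k=\sum_cH_c^k$ if $v$ has label $k$, and $H^k_v=\max_cH^k_c$ otherwise. Each $H_v^k$ is a function of $s^k$. By induction, each of its values is a sum of the form (4), so $H^k_v\le1$.

Put $\Pi_v=\prod_kH^k_v$. If $v$ has label $k$, then

$$\Pi_v=\sum_cH^k_c\prod_{l\ne k}H^l_v\ \ge\ \sum_c\Pi_c.$$

Therefore $1\ge\Pi_{[n]}\ge\sum_ix_i=1$, and equality holds at every node. It follows that $\Pi_v=x_v$ and that $H^l_c=H^l_v$ for $l\ne k$. Thus $x_c/x_v=H^k_c/H^k_v$ is a function of $s^k$.

The map from $s$ to the tree's blocks is a bijection between products that acts separately on each factor. Each factor map is therefore a bijection.

**Step 7: compare two trees.**

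Merge the labels into two, $L$ and its complement. For a tree, $F_i^L$ is the product of the proportions $x_c/x_v$ along the path to $i$, over nodes $v$ labelled $L$. If the pair $\{i,j\}$ has label $L$, then $F^L_i+F^L_j\le1$, and likewise for the complement. So its colour equals its label.

Under any fixed Dirichlet law, $F_i^L$ is $\mathbb E[x_i\mid s^L]$, rescaled to have supremum one. Trees that agree on $L$ thus have the same $F^L$ as a function of $x$, and the same pairs of colour $L$. Conversely, if those pairs coincide, apply Step 6 to the blocks of the first tree and the nodes of the second. ∎

### A.2 Proof of Proposition 1

The transition parameters affinely span $\mathbb R^n$, so Theorem 1 shows that every factorization is equivalent to a labelled tree. For any tree, the splits are conditionally independent. It remains to check their dependence on the action, the reward and the previous state.

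The split at $v$ has parameters $(\alpha_c(x,a))_c$. By (1), these are independent of $a$ for all $x$ exactly when $D\mathbf 1_c=0$ for every child $c$.

For the reward, we have

$$C\log x=\sum_v\ \sum_{c\text{ child of }v}(C\mathbf 1_c)\log(x_c/x_v).$$

If every child of $v$ is $C$-balanced, its split does not enter $\rho$. If a child $c$ is not, let $x_c/x_v\to0$, keeping the other entries of that split bounded below and the other splits fixed. Then $\rho\to-\infty$, so the split does enter $\rho$.

Thus admissibility is necessary. It is also sufficient, because the transition depends on the previous state only through $\rho$, which is then a function of $s^r$. ∎

### A.3 Proof of Theorem 2

We bound the dimensions, determine the equality cases, and then construct the factorizations. In Steps 1 and 2, balanced means $D$-balanced. The argument for $C$ is identical.

**Step 1: bound the uncontrollable dimension.**

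In an admissible tree, let $u(v)$ be the total dimension of the uncontrollable splits at or below $v$. Let $z(v)$ be the largest number of disjoint nonempty balanced subsets of $v$. If $v$ is balanced, a largest family covers $v$, since its remainder is balanced. In particular, $z([n])=b(D)$.

We show by induction that $u(v)\le(z(v)-1)^+$. This holds at leaves. At an uncontrollable node, all children are balanced, so

$$u(v)=\sum_c(u(c)+1)-1\le\sum_cz(c)-1\le z(v)-1.\tag{7}$$

At a controllable node,

$$u(v)\le\sum_c(z(c)-1)^+\le(z(v)-1)^+.\tag{8}$$

At the root this gives $d_a\ge n-b(D)$.

**Step 2: determine the equality case.**

If $v$ is balanced and $z(v)\ge2$, the second inequality in (8) is strict. This is clear if no child, or at least two children, have $z(c)\ge1$. If exactly one does, then $z(c)\le z(v)-1$, because a family inside $c$ leaves a nonempty balanced remainder in $v$.

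Call a node *tight* if it is balanced and $u(v)=z(v)-1$. By (7), the children of a tight uncontrollable node are tight. By the preceding paragraph, a tight controllable node has $u(v)=0$.

Suppose the root is tight. Descend from it through uncontrollable nodes, stopping at leaves and controllable nodes. The stopping nodes form a balanced partition $\pi_a$, and the uncontrollable nodes are exactly those strictly above it. It has $u([n])+1=b(D)$ parts.

If both dimension bounds are attained, we likewise obtain $\pi_r$. The partitions are compatible because their parts are nodes of one tree, and the pair labels are as stated in the theorem.

**Step 3: construct the factorizations.**

Take any compatible pair consisting of a $D$-balanced partition $\pi_a$ and a $C$-balanced partition $\pi_r$. Their parts, the singletons and $[n]$ form a tree. Label a node controllable if it lies within a part of $\pi_a$, and reward-relevant if it lies within a part of $\pi_r$.

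Each child of an uncontrollable node is a union of parts of $\pi_a$, and similarly for $\pi_r$. The tree is therefore admissible, with $d_a=n-|\pi_a|$ and $d_r=n-|\pi_r|$.

The one-part partition is compatible with every partition, so each lower bound is attained separately. Hence a factorization is minimal exactly when it attains both. Finally, the pair labels and $(\pi_a,\pi_r)$ determine each other, so Theorem 1 gives the bijection. ∎

### A.4 Proof of Theorem 3

We first count the factorizations and then verify A1 and A2.

Let $B$ denote the matrix with rows $e_i-e_{i+1}$, whose only nonempty balanced set is its full index set. For a zero matrix, the optimal partition consists of singletons. The optimal partitions of a block-diagonal matrix $M_1\oplus M_2$ are the unions of optimal partitions of the summands, since a balanced part meeting both index sets can be split.

**Step 1: count the factorizations.**

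Let $\delta$ be a row of length $m\ell$ with $m$ entries equal to $1-\ell$ and the others equal to $1$. Every nonempty balanced set contains a negative entry. The optimal partitions therefore assign $\ell-1$ positive entries to each negative entry, and there are $\tau$ of them.

On two copies $N_1,N_2$ of the index set, put $D=\delta\oplus\delta$ and $C=B\oplus0$. The unique $\pi_r$ consists of $N_1$ and the singletons of $N_2$. It is compatible with all $\tau^2$ choices of $\pi_a$. The trees of A.3 have the stated block dimensions, which proves item 1.

A pair in $N_1$ has label $ar$ or $\bar ar$, according to whether it lies in one part of $\pi_a$. A pair in $N_2$ has label $a\bar r$ or $\bar a\bar r$ in the same way. Use the same $\delta$-optimal partition on both copies. Any two of these $\tau$ choices disagree on every block, by Theorem 1. This proves item 2.

**Step 2: verify A1.**

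Use binary trees. In all of them, $s^r$ is an invertible function of $(x_i/x_{N_1})_{i\in N_1}$, and $s^{\bar r}$ is an invertible function of $(x_i)_{i\in N_2}$. Let $o=(o^r,o^{\bar r})$ consist of generic linear images of these two vectors, in dimensions $m\ell-1$ and $m\ell$. Then $x\mapsto o$ is a diffeomorphism onto its image. For each of the finitely many trees, no entry of $\partial o^r/\partial s^r$ or $\partial o^{\bar r}/\partial s^{\bar r}$ vanishes identically.

The parameters (1) lie in a compact subset of $(0,\infty)^n$. Hence the return converges, and $\mathbb E[R_t\mid x_t]-\rho(x_t)$ is bounded. The conditional distribution function of

$$R_t=\rho(x_t)+\xi_t+\gamma R_{t+1}$$

has the form $\Psi(R,\rho(x_t))$. Convolution with the Gaussian $\xi_t$ and differentiation under the Dirichlet integral show that $\Psi$ is smooth, with $\partial_R\Psi>0$.

Put $\eta_t=\Psi(R_t,\rho(x_t))$. It is uniform on $(0,1)$ and independent of $x_t$. Inverting gives $R_t=\psi(\rho(x_t),\eta_t)$ with $\psi$ smooth, and A1 follows. The residual is the same for all the factorizations.

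**Step 3: verify A2.**

The function $\psi$ depends on $\rho$, since $\mathbb E[R_t\mid x_t]$ is unbounded. For each coordinate $j$ of $s^r$, the derivative $\partial_j\rho$ is analytic and not identically zero, so it is nonzero on a dense set. The row supports for $o^r$, $o^{\bar r}$ and $R$ are therefore exactly $s^r$, $s^{\bar r}$ and $(s^r,\eta)$.

The change of variables between any two of our factorizations is block-diagonal with respect to $(s^r,s^{\bar r},\eta)$. Multiplication by any $T$ with its support therefore keeps each row within its support. Moreover, $\mathcal F_j\subseteq\mathcal F_i=\hat{\mathcal F}_i$ whenever $j\in\mathcal F_i$. This proves both readings of the support requirement.

For the spanning requirement, choose for each $i$ and $j\in\mathcal F_i$ a point $z^{ij}$ where $\partial_jf_i\ne0$. Perturb the points so that no two share a value in any coordinate. Precompose coordinate $j$ with a diffeomorphism of $(0,1)$ that fixes these finitely many values. Choose its derivative to be $\Lambda$ at the values from the points $z^{ij}$, and $1$ at the other chosen values.

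For each $i$, this multiplies the nonzero diagonal of $(\partial_hf_i(z^{ij}))_{j,h\in\mathcal F_i}$ by $\Lambda$ and leaves the other entries fixed. For large $\Lambda$, all these matrices are invertible. The reparametrization preserves the supports, the equivalence classes and the independence of the coordinates. ∎

### A.5 Proof of Theorem 4

We encode a circuit in a matrix and then use that matrix in two reductions.

**Step 1: encode a circuit.**

Let $\varphi$ be a circuit of NAND gates. Introduce indices $w^0,w^1$ for each wire, $g^{00},g^{01},g^{10},g^{11}$ for each gate, and two anchors $\top,\bot$. Call this index set $N$. Form the following clauses:

- $\{w^0,w^1\}$ for every wire;
- for each gate $g$ with inputs $u,v$ and output $w$, the clauses $\{g^{00},g^{01},g^{10},g^{11}\}$, $\{u^0,g^{10},g^{11}\}$, $\{v^0,g^{01},g^{11}\}$ and $\{w^1,g^{11}\}$;
- $\{w^1\}$ for the output wire.

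Sets of non-anchor indices that meet every clause exactly once correspond bijectively to satisfying assignments. Let $\Gamma$ have one row for each clause $e$, given by the linear form

$$\sum_{i\in e}y_i-y_\top-(|e|-1)y_\bot.$$

Its rows sum to zero and its entries lie in $[-3,3]$.

A balanced set containing neither anchor is empty, and one containing both is $N$. Those containing only the anchor $\top$ encode satisfying assignments, and those containing only $\bot$ are their complements. Thus $b(\Gamma)=1$ if $\varphi$ is unsatisfiable. Otherwise $b(\Gamma)=2$, with one optimal partition for each satisfying assignment.

**Step 2: prove (b).**

By Theorem 2, the two questions ask whether $b(C)\ge2$ and whether $b(D)\ge2$. A nonempty proper balanced set is a certificate, and taking $C=D=\Gamma$ gives NP-hardness.

**Step 3: prove (a).**

Non-identifiability is certified by an admissible tree with the same block dimensions and different pair labels. Proposition 1 and Theorem 1 therefore place the problem in coNP.

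For hardness, given $\varphi(u)$, form

$$\varphi'(z,u)=\big(z\wedge[u=0]\big)\vee\big(\neg z\wedge\varphi(u)\big).$$

It has the known satisfying assignment $(1,0)$, and has another exactly when $\varphi$ is satisfiable. Build $\Gamma$ from $\varphi'$. On three copies of $N$, put

$$C=B\oplus0\oplus\Gamma,\qquad D=\Gamma\oplus\Gamma\oplus B.$$

All pairs of optimal partitions are compatible. Minimal factorizations thus correspond to choices of one satisfying assignment, and hence one bipartition, in each copy. They all have block dimensions $(2|N|-4,\ 1,\ |N|-1,\ 3)$. The pair labels within the copies are:

| Copy | Same side | Opposite sides |
|---|---|---|
| 1 | $ar$ | $\bar ar$ |
| 2 | $a\bar r$ | $\bar a\bar r$ |
| 3 | $ar$ | $a\bar r$ |

Supply the tree that uses the known assignment in every copy. Any factorization with the same block dimensions is minimal. So if $\varphi$ is unsatisfiable, the supplied factorization is identifiable.

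Otherwise, use another assignment in every copy. In each row of the table, some pair changes from one label to the other. The three rows form a connected graph on the four labels, so every nonempty proper $L$ contains exactly one label of some row. By Theorem 1, the two factorizations disagree on $L$. ∎

### A.6 Proof of Theorem 5

By the theorem of Valiant and Vazirani [19], NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of any circuit that has exactly one. We use the supposed learner to find each input bit of such a circuit.

**Step 1: amplify one bit.**

Fix an input wire $w$, with unknown value $\beta$. Build $\Gamma$ as in A.5, numbering $\top$ first, and put $\nu=|N|$. Add $\nu^4$ copies of each of $\top,\bot,w^0,w^1$. Join each original and its copies in a chain of rows $y_i-y_j$. Call the resulting matrix $\Gamma'$, with $n=\nu+4\nu^4$ columns.

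It has a unique optimal partition $\{S,[n]\setminus S\}$, where $\top\in S$. Take

$$(C,D)=(B,\Gamma'),\quad(\Gamma',B),\quad\text{or}\quad(\Gamma',\Gamma')$$

for $k=\bar ar$, $a\bar r$ or $\bar a\bar r$ respectively. By Theorem 2, the minimal factorization is unique and its block $k$ is $x_S$. Also $\kappa=O(\nu)$.

For $j\in\{0,1\}$, let $z_j$ be the total mass of the added copies of $\top$ and $w^j$. Both functions are known, and $x_S-z_\beta$ is a sum of at most $\nu$ coordinates.

**Step 2: read the bit from the predictor.**

Let $\sigma^2=1/(n(\kappa+1)+1)$, and let $\|\cdot\|$ be the $L^2$ norm under the test distribution. For $c\in\mathbb R^n$, with bars denoting averages over coordinates, the Dirichlet moments give

$$\|c\cdot x\|^2=\bar c^{\,2}+\sigma^2\big(\overline{c^2}-\bar c^{\,2}\big).$$

Consequently, as $\nu\to\infty$,

$$\operatorname{Var}(x_S)\le\frac{\sigma^2}4,\qquad\|x_S-z_\beta\|^2\le\frac{\nu^2}{n^2}+\frac{\sigma^2\nu}{n}=o(\sigma^2),\qquad\|z_0-z_1\|^2=\Big(\frac12-o(1)\Big)\sigma^2.$$

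Clip the predictor $g$ to $[0,1]$, which cannot increase its error. If $R^2\ge0.9$, then $\|g-x_S\|\le0.16\sigma$. For large $\nu$, the triangle inequality gives

$$\|g-z_\beta\|\le0.2\sigma,\qquad\|g-z_{1-\beta}\|\ge0.5\sigma.$$

Since $1/\sigma$ is polynomial in $\nu$, polynomially many samples determine which distance is smaller, with high probability. The test distribution has polynomially bounded integer parameters. Its leading bits can therefore be sampled in polynomial time, with negligible error, from spacings of uniform order statistics.

Repeat and take a majority for each input wire, then check the resulting assignment. Circuits of bounded size are handled by enumeration. This finds the unique satisfying assignment in randomized polynomial time, so NP = RP. ∎
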